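# Exact minimax robustness under partial identifiability, and the sample size needed to attain it

Claude

*Autonomous unpublished manuscript*

## Abstract

When test shifts leave the span of the training shifts, the training distributions do not determine the robust risk of a predictor. Kostin, Gnecco and Yang introduced a population minimax quantity for this situation. They bounded it for test shifts of a special block form and left its finite-sample counterpart open. We first compute the quantity and its optimal predictor exactly, for every positive semidefinite shift bound. We then determine how closely it can be approached from data, with matching upper and lower bounds and no logarithmic factors.

Suppose there are $k$ seen and $q=d-k$ unseen directions, and $n$ observations per mean-shifted environment. The optimal excess worst-case robust risk is of order $\sqrt{q/n}+d/n$. For well-conditioned shift bounds, the *true* robust risk can be brought down to the minimax level faster, at the optimal rate $(q\min\{k,q\})^{1/4}/\sqrt n+d/n$. Minimizing the empirical worst-case robust risk attains the first rate but misses the second when $k\ll q$. We give one estimator that attains both.

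## 1 Introduction

A predictor is often used under conditions that were absent from its training data. A standard way to guard against this is to control its *robust risk*, the largest risk over a set of plausible test distributions. In linear models with hidden confounding, anchor regression [2] and DRIG [3] minimize this risk when the test shifts point in directions seen during training.

For other test shifts, the robust risk $\mathcal R(b;\beta^\star)$ of a predictor $b$ depends on a part of the causal parameter $\beta^\star$ that the data cannot reveal. Kostin, Gnecco and Yang [1] therefore study
$$
\mathfrak R(b)=\sup_{\beta\in K}\mathcal R(b;\beta),\qquad \mathfrak M=\inf_{b\in\mathbb R^d}\mathfrak R(b), \tag{1}
$$
where $K$ contains the parameters compatible with the training distributions.

Their main result [1, Theorem 3.1] has three restrictions. The shift bound must not couple seen and unseen directions, and its unseen block must be a multiple of a projection. The value $\mathfrak M$ is given only above a threshold on the unseen shift strength, with a lower bound otherwise. Finally, the training distributions must be known exactly. The finite-sample problem is raised in their footnote 2, and their Appendix D proves consistency, without a rate, assuming consistent nuisance estimates. This leads to the following question.

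> *What is the best achievable robustness for an arbitrary shift bound, and how much data does it take to achieve it?*

Section 3.1 answers the first part with an exact formula, which also corrects the threshold in [1]. Section 3.2 contains the main result, the sharp finite-sample rates. They show that attaining the guarantee $\mathfrak M$ can be strictly easier than minimizing $\mathfrak R$. With $k\le d/2$ training shifts of unit strength and a well-conditioned shift bound, accuracy $\Delta$ requires
$$
n\asymp \frac{\sqrt{kd}}{\Delta^2}+\frac d\Delta \quad\text{for the first task},\qquad n\asymp\frac d{\Delta^2}\quad\text{for the second}.
$$
Section 3.3 shows that the plug-in method does not obtain this saving. Appendix A discusses earlier work and the origin of the tools used.

## 2 Setting

### 2.1 Data distribution and additive shifts

We use the model of [1]. In environment $e$,
$$
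X_e=A_e+\eta\in\mathbb R^d,\qquad Y_e=\beta^{\star\top}X_e+\xi,\qquad \|\beta^\star\|\le C .
$$
The centered noise $(\eta,\xi)$ has a fixed law with nonsingular covariance and is independent of $A_e$. Its two components may be dependent. The reference environment has $A_0=0$.

Let $\Omega$ be the covariance of $(X_0,Y_0)$ and $\Sigma$ that of $X_0$. Let $b_0=\Sigma^{-1}\mathbb E[X_0Y_0]$ be the reference least-squares coefficient, with residual variance $\sigma^2$. We write $\|x\|_G^2=x^\top Gx$. Matrix norms are operator norms.

The seen directions form the space $\mathcal S=\operatorname{range}\sum_e\mathbb E[A_eA_e^\top]$, where the sum runs over the training environments. Put $k=\dim\mathcal S$ and $q=d-k$. The columns of $N\in\mathbb R^{d\times q}$ are an orthonormal basis of $\mathcal S^\perp$.

Let $s$ be the projection of $\beta^\star$ on $\mathcal S$, and let $r=(C^2-\|s\|^2)^{1/2}$. These are $\beta^{\mathcal S}$ and $C_{\rm ker}$ in [1]. By [1, Proposition 1(a)], the observationally equivalent parameters form the set
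$$
K=\{s+N\alpha:\|\alpha\|\le r\}.
$$

### 2.2 The robust risk and its worst case

Under $\beta\in K$, a test observation has the form $(X_0+A,\;Y_0+\beta^\top A)$ with $A$ independent of $(X_0,Y_0)$. A known matrix $M\succeq0$ bounds the shift through $\mathbb E[AA^\top]\preceq M$.

The robust risk $\mathcal R(f;\beta)$ of a measurable predictor $f$ is its largest mean squared error over these shifts. For a linear predictor,
$$
\mathcal R(b;\beta)=\sigma^2+\|b-b_0\|_\Sigma^2+\|b-\beta\|_M^2. \tag{2}
$$
The worst-case robust risk $\mathfrak R$ and the minimax quantity $\mathfrak M$ are defined by (1).

### 2.3 Finite-sample framework

Fix $\kappa\ge3$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

**Assumption 1 (Sampling model).** The response is scaled so that $C=1$. We observe $n$ independent points from each of the environments $e=0,1,\dots,k$.

1. For $e\ge1$, the shift is a deterministic vector $\mu_e$. The matrix $U\in\mathbb R^{k\times d}$ with rows $\mu_e^\top$ satisfies $UU^\top\succeq\tau^2I$, where $\tau\in(0,1]$.
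2. We have $\Omega\succeq I/\kappa$, and $\mathbb E\exp(u^\top(X_0,Y_0))\le\exp(\kappa\|u\|^2/2)$ for all $u\in\mathbb R^{d+1}$.

The shifts, the space $\mathcal S$, the noise law and $\beta^\star$ are all unknown. Appendix B.2 allows more environments and an unknown rank. The effective noise level is
$$
\varepsilon=\frac1{\tau\sqrt n}.
$$

**Definition 1 (Finite-sample minimax quantities).** For $\nu\in[0,1/2]$, let
$$
\begin{aligned}
\mathcal E_{\rm wc}&=\sup_{\nu I\preceq M\preceq\kappa I}\ \inf_{\hat f}\ \sup\ \mathbb E\big[\mathfrak R(\hat f)-\mathfrak M\big]_+,\\
\mathcal E_{\rm true}&=\sup_{\nu I\preceq M\preceq\kappa I}\ \inf_{\hat f}\ \sup\ \mathbb E\big[\mathcal R(\hat f;\beta^\star)-\mathfrak M\big]_+ .
\end{aligned}
$$
The inner supremum is over all instances satisfying Assumption 1, and $\mathfrak M$ is the population value of the instance. The infimum is over all algorithms, which may be randomized and may return nonlinear predictors.

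The first quantity measures how well $\mathfrak R$ can be minimized. The second measures how far the robust risk under the true model overshoots the level guaranteed by infinite data.

## 3 Theoretical results for the linear setting

### 3.1 Exact minimax robustness

Define
$$
\begin{gathered}
H=M-M(\Sigma+M)^{-1}M,\qquad B(\beta)=(\Sigma+M)^{-1}(\Sigma b_0+M\beta),\\
\lambda_\star=\|N^\top MN\|,\qquad H_\perp=N^\top HN,\qquad g=N^\top H(s-b_0),
\end{gathered}
$$
with $\lambda_\star=0$ if $q=0$. Here $B(\beta)$ is the robust predictor for a known parameter $\beta$, and $\lambda_\star$ is the largest shift strength in an unseen direction.

**Theorem 1 (Exact minimax quantity).** Let $M\succeq0$ be arbitrary.

(a) The minimax quantity is the maximum of a concave function on $K$:
$$
\mathfrak M=\sigma^2+\max_{\beta\in K}\Big\{\|\beta-b_0\|_H^2+\lambda_\star\big(C^2-\|\beta\|^2\big)\Big\}.
$$
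For any maximizer $\bar\beta$, the unique minimizer of $\mathfrak R$ on $\mathbb R^d$ is $b^\star=B(\bar\beta)$.

(b) If $\lambda_\star r=0$, one can take $\bar\beta=s$. Otherwise $\lambda_\star I-H_\perp\succ0$. In that case, let $\lambda$ be the smallest number in $[\lambda_\star,\infty)$ with $\|(\lambda I-H_\perp)^{-1}g\|\le r$. Then $\bar\beta=s+N(\lambda I-H_\perp)^{-1}g$ and
$$
\mathfrak M=\sigma^2+\|s-b_0\|_H^2+\lambda r^2+g^\top(\lambda I-H_\perp)^{-1}g. \tag{3}
$$

The proof is in Appendix C.1.

The case treated in [1] is $M=\gamma M_{\rm seen}+\gamma'RR^\top$. There $M_{\rm seen}\succeq 0$ has range in $\mathcal S$, and $R$ has orthonormal columns in $\mathcal S^\perp$. Let $a$ and $m_0$ be the optimal predictor and the minimax value at $\gamma'=0$. Put
$$
h=R^\top a,\qquad W=\big(R^\top(\Sigma+\gamma M_{\rm seen})^{-1}R\big)^{-1}.
$$

**Corollary 2 (Block-diagonal shift bounds).** Suppose $R\neq0$ and $r>0$. For every $\gamma'>0$,
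$$
\mathfrak M=m_0+\min_{0\le t<1}\Big\{\frac{\gamma'r^2}{1-t}+h^\top\Big(W^{-1}+\frac t{\gamma'}I\Big)^{-1}h\Big\}.
$$
The optimal predictor abstains in the unseen directions, meaning $R^\top b^\star=0$, if and only if $\gamma'\ge\|Wh\|/r$. Moreover, $(\mathfrak M-m_0)/\gamma'\to(r+\|h\|)^2$ as $\gamma'\to0$.

This corrects two statements in [1, Theorem 3.1]. First, the small-shift limit requires subtracting $m_0$, and it depends on $\gamma$.

Second, the threshold stated there is not always sufficient for abstention. Take $d=2$, $\mathcal S=\operatorname{span}(\mathbf e_1)$, $R=\mathbf e_2$, $\gamma=0$, $\beta^\star=0$, $C=1$, and
$$
\Sigma=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \operatorname{Cov}(\eta,\xi)=\mathbf e_1,\qquad\operatorname{Var}\xi=2 .
$$
The threshold of [1] is a multiple of $\|R^\top\operatorname{Cov}(\eta,\xi)\|=0$. But $h=-1$ and $W=1/2$, so abstention is optimal only for $\gamma'\ge1/2$.

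### 3.2 Finite-sample minimax robustness

**Theorem 3 (Sharp rates).** For all $n\ge1$, $1\le k\le d$, $\tau\in(0,1]$ and $\nu\in[0,1/2]$,
$$
\begin{aligned}
\mathcal E_{\rm wc}&\asymp\min\big\{1,\ \sqrt q\,\varepsilon+d\varepsilon^2\big\},\\
\mathcal E_{\rm true}&\asymp\min\Big\{1,\ \sqrt q\,\varepsilon+d\varepsilon^2,\ (kq)^{1/4}\varepsilon+\frac{d\varepsilon^2}{\nu^2}\Big\},
\end{aligned}
$$
where the last entry is omitted if $\nu=0$. Algorithm 1 in Appendix B returns a linear predictor and attains both upper bounds without using $\tau$ or $\nu$. The lower bounds hold already for Gaussian noise with a known reference distribution.

The proof is in Appendices C.3–C.5. The theorem has three consequences.

**Partial identifiability changes the exponent of $n$.** For $q=0$, both rates equal the usual $d/(n\tau^2)$, capped at one. A single unseen direction slows them to order $n^{-1/2}$.

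**For unrestricted shift bounds, the two tasks are equally hard.** The rates agree at $\nu=0$. In this case the proof gives the same rate when the positive part is removed from $\mathcal E_{\rm true}$.

**For well-conditioned shift bounds, they separate.** If $\nu$ is a positive constant, then
$$
\mathcal E_{\rm true}\asymp\min\big\{1,\ (q\min\{k,q\})^{1/4}\varepsilon+d\varepsilon^2\big\}.
$$
With a bounded number of environments, the leading term grows like $d^{1/4}$ instead of $d^{1/2}$.

### 3.3 Theoretical analysis of the plug-in method

The approach of [1, Appendix D] is to estimate the nuisance parameters and minimize the resulting empirical worst-case robust risk. Appendix B.1 defines this estimator, $\hat b_{\rm plug}$, for general $M$.

**Corollary 4 (Risk of the plug-in estimator).** The estimator $\hat b_{\rm plug}$ attains the rate of $\mathcal E_{\rm wc}$. However, if $q\ge2$ and $d\varepsilon^2\le1/2$, there is a Gaussian instance with $\frac12I\preceq M\preceq\frac32I$ on which
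$$
\mathbb E\big[\mathcal R(\hat b_{\rm plug};\beta^\star)-\mathfrak M\big]\ge c_1\sqrt q\,\varepsilon-c_2(\varepsilon+d\varepsilon^2).
$$
The constants $c_1,c_2>0$ depend only on $\kappa$.

For $k\ll q$ and large $n$, the plug-in method therefore loses a factor of order $(q/k)^{1/4}$ in true robust risk. The proof, in Appendix C.6, identifies the cause. Noise in the estimated subspace inflates the estimate of $\lambda_\star$ by order $\sqrt q\,\varepsilon$. Algorithm 1 estimates $\lambda_\star$ separately, to accuracy $(kd)^{1/4}\varepsilon$.

## 4 Conclusion and future directions

We computed the best achievable robustness in the model of [1] for every shift bound, and found the optimal rates at which it can be approached from data.

The population result covers all additive training shifts. The finite-sample result covers mean shifts with sub-Gaussian noise, and its dependence on $\kappa$ is not optimized. Sharp rates for variance shifts, and for each individual $M$, remain open. For $\nu>0$, we also have not determined the rate when the positive part is removed from $\mathcal E_{\rm true}$.

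# Appendix

## A Extended related work

**Robustness with an identified objective.** Anchor regression [2], DRIG [3] and causal regularization [4] use robustness sets for which the training moments determine the robust risk. Their objectives are quadratic, and no maximization over unidentified parameters is needed.

**Partial identifiability.** The model and the quantities in (1) come from [1]. A related framework for causal graphs appears in [5]. Sevi and Laulainen [6] express an oracle minimax prediction error as the squared radius of an unidentified set, and study additional measurements that restore identification. Christensen, Moon and Schorfheide [7] show by local asymptotics that plug-in decisions can be suboptimal under partial identification. Corollary 4 exhibits a loss that grows polynomially with the dimension.

**Tools.** Without the reference-risk term in (2), problem (1) is a Chebyshev center problem, as studied in optimal recovery [8, 9]. The eigenvalue shift and the scalar equation in Theorem 1 are classical trust-region devices [10, 11]. Testing definiteness on a subspace by counting eigenvalues is also classical [12], and Lemma 5 makes such a test stable under noise.

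The scale $(kq)^{1/4}$ is the known detection boundary for a rank-one signal in a rectangular Gaussian matrix. We use the standard second-moment calculation for it; see, for example, [13]. The hypercube and testing arguments are those of Assouad and Le Cam [14]. The reduction from nonlinear to linear predictors is the usual Gaussian projection argument.

## B Empirical estimation of the worst-case robust predictor

### B.1 The estimator

Let $\hat U\in\mathbb R^{k\times d}$ and $\hat y\in\mathbb R^k$ collect the sample means of $X$ and $Y$ in the shifted environments. Let $\hat\Omega$ be the second-moment matrix of the reference sample.

**Algorithm 1 (Robust predictor).**

1. Compute $\hat\Sigma,\hat b_0,\hat H,\hat B$ from $\hat\Omega$. Let $\hat N$ be an orthonormal basis of $\ker\hat U$, and set
$$
\hat s=\hat U^+\hat y,\qquad \hat r=(1-\|\hat s\|^2)_+^{1/2},\qquad\hat g=\hat N^\top\hat H(\hat s-\hat b_0).
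$$
2. If $k\ge q$, set $\hat\lambda=\|\hat N^\top M\hat N\|$. Otherwise compute $\hat\lambda$ by Algorithm 2.
3. With $\hat\Gamma=\hat\lambda I-\hat N^\top\hat H\hat N$, choose
$$
\hat u\in\arg\max_{\|u\|\le1}\big\{2\hat g^\top u-\hat r\,u^\top\hat\Gamma u\big\}.
$$
4. Return $\hat b=\hat B(\hat s+\hat r\hat N\hat u)$. For $q=0$, this means $\hat b=\hat B(\hat s)$.

Return $0$ instead if $n=1$, if $\hat\Sigma$ or $\hat U$ is rank deficient, or if $\|\hat b\|>3\kappa^2$. The possible outputs do not depend on the choice of basis $\hat N$. Step 3 is a standard trust-region problem [10].

The plug-in estimator $\hat b_{\rm plug}$ always uses $\hat\lambda=\|\hat N^\top M\hat N\|$ in step 2. By Theorem 1, apart from the default to $0$, it minimizes the version of $\mathfrak R$ built from $(\hat\Omega,\hat s,\hat N,\hat r)$.

For Algorithm 2, let $\hat U_1,\hat U_2$ be the mean matrices computed from two disjoint halves of the data. Write $n_-(\cdot)$ for the number of negative eigenvalues.

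**Test$(\ell,t)$.** Form $D$ from $\ell I-M$ by moving each eigenvalue in $(-t,t)$ to a nearest point of $\{-t,t\}$. Answer "below" if
$$
n_-\big(\hat U_1D^{-1}\hat U_2^\top+\hat U_2D^{-1}\hat U_1^\top\big)\ge n_-(D),
$$
and "above" otherwise.

**Algorithm 2 (Largest unseen shift strength).** Put $h_j=\kappa2^{-j}$ and $\ell_0=0$. While $h_j>1/n$, update as follows.

- If Test$(\ell_j+h_j/4,\,h_j/8)$ answers "above", set $\ell_{j+1}=\ell_j+h_j/2$.
- Otherwise, if Test$(\ell_j-h_j/4,\,h_j/8)$ answers "below", set $\ell_{j+1}=\ell_j-h_j/2$.
- Otherwise set $\ell_{j+1}=\ell_j$.

Return the last value, clipped to $[0,\kappa]$.

**Lemma 5.** Suppose Assumption 1 holds, $q\ge1$, $n\ge2$ and $0\preceq M\preceq\kappa I$. Then Algorithm 2 satisfies $\mathbb E|\hat\lambda-\lambda_\star|\lesssim(kd)^{1/4}\varepsilon$.

### B.2 Extension to an unknown number of seen directions

Suppose there are $k'$ shifted environments. Let $U\in\mathbb R^{k'\times d}$ have unknown rank $k\ge1$, with nonzero singular values at least a known $\tau$.

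Use half of the data to compute the mean matrix $U+Z$. Let $L$ contain its left singular vectors with singular value above $\tau/2$. By fact (F1) below, $\|Z\|\le\tau/4$ except with probability $O((k'+d)\varepsilon^2)$. On that event, Weyl's inequality shows that $L$ has $k$ columns. It also shows that $L^\top U$ has smallest singular value at least $\tau/2$, and hence row space $\mathcal S$.

Run Algorithm 1 on the remaining data, with all mean matrices and vectors multiplied by $L^\top$. Conditionally on $L$, the proofs below apply unchanged. The upper bounds of Theorem 3 therefore hold with an additional term $O(k'\varepsilon^2)$. Appending zero rows to $U$ preserves the lower bounds, so the rates remain sharp for $k'\lesssim d$.

## C Proofs

### C.1 Proof of Theorem 1

Completing the square in (2) gives
$$
\mathcal R(b;\beta)=\sigma^2+\|\beta-b_0\|_H^2+\|b-B(\beta)\|^2_{\Sigma+M}. \tag{4}
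$$
This settles $q=0$, so let $q\ge1$.

**A concave representation.** Define
$$
\Phi(b,\alpha)=\mathcal R(b;s+N\alpha)+\lambda_\star(r^2-\|\alpha\|^2).
$$
On the ball $\|\alpha\|\le r$ we have $\Phi\ge\mathcal R$, with equality on the boundary. The function $\Phi(b,\cdot)$ is affine along a top eigenvector of $N^\top MN$. Its value at any point of the ball is therefore a convex combination of two boundary values. Hence
$$
\mathfrak R(b)=\max_{\|\alpha\|\le r}\Phi(b,\alpha).
$$

Put
$$
\Gamma=\lambda_\star I-H_\perp=(\lambda_\star I-N^\top MN)+N^\top M(\Sigma+M)^{-1}MN. \tag{5}
$$
Both summands are positive semidefinite. By (4), $\Phi(b,\alpha)=\phi(\alpha)+\|b-B(s+N\alpha)\|_{\Sigma+M}^2$, where
$$
\phi(\alpha)=\sigma^2+\|s-b_0\|_H^2+\lambda_\star r^2+2g^\top\alpha-\alpha^\top\Gamma\alpha .
$$
The function $\phi$ is concave, and its maximum over the ball is the right-hand side in (a).

**The saddle point.** By (5), $\|B(s+N\alpha')-B(s+N\alpha)\|^2_{\Sigma+M}\le\|\alpha-\alpha'\|_\Gamma^2$. Expanding $\phi$ around $\alpha'$ therefore yields
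$$
\Phi\big(B(s+N\alpha'),\alpha\big)\le\phi(\alpha')+2(g-\Gamma\alpha')^\top(\alpha-\alpha')\quad\text{for all }\alpha,\alpha'. \tag{6}
$$
A maximizer $\bar\alpha$ of $\phi$ on the ball satisfies
$$
(g-\Gamma\bar\alpha)^\top(\alpha-\bar\alpha)\le0\quad\text{for }\|\alpha\|\le r. \tag{7}
$$
For $b^\star=B(s+N\bar\alpha)$, (6) and (7) give $\mathfrak R(b^\star)\le\phi(\bar\alpha)$. Conversely, every $b$ satisfies
$$
\mathfrak R(b)\ge\Phi(b,\bar\alpha)=\phi(\bar\alpha)+\|b-b^\star\|^2_{\Sigma+M}.
$$
This proves (a).

**The closed form.** If $r=0$, then $K=\{s\}$. If $\lambda_\star=0$, then $MN=0$, so $\phi$ is constant.

Otherwise $\Gamma\succ0$. Indeed, by (5), a null vector $x$ satisfies both $N^\top MNx=\lambda_\star x$ and $MNx=0$, so $x=0$. For $\|\alpha\|\le r$,
$$
\begin{aligned}
\lambda_\star r^2+2g^\top\alpha-\alpha^\top\Gamma\alpha
&\le\lambda r^2+2g^\top\alpha-\alpha^\top(\lambda I-H_\perp)\alpha\\
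&\le\lambda r^2+g^\top(\lambda I-H_\perp)^{-1}g .
\end{aligned}
$$
The point $\alpha=(\lambda I-H_\perp)^{-1}g$ is feasible. It gives equality in both steps, since $\lambda=\lambda_\star$ or $\|\alpha\|=r$. This proves (b). ∎

### C.2 Proof of Corollary 2

Maximizing (2) over $K$ gives, as in [1],
$$
\mathfrak R(b)=m_0+\|b-a\|^2_{\Sigma+\gamma M_{\rm seen}}+\gamma'(r+\|R^\top b\|)^2 .
$$
Minimize first subject to $R^\top b=z$. This gives
$$
\mathfrak M-m_0=\min_z\big\{\|z-h\|_W^2+\gamma'(r+\|z\|)^2\big\}. \tag{8}
$$
Now use $(r+\|z\|)^2=\inf_{0<t<1}\{r^2/(1-t)+\|z\|^2/t\}$ and minimize over $z$. This yields the stated formula, whose objective extends continuously to $t=0$.

That objective is convex in $t$. Its value at $0$ equals the objective of (8) at $z=0$, and its derivative there is $\gamma'r^2-\|Wh\|^2/\gamma'$. Thus $z=0$ is optimal exactly when $\gamma'\ge\|Wh\|/r$.

Finally, comparison with $z=h$ shows that (8) is at most $\gamma'(r+\|h\|)^2$. Its minimizer therefore tends to $h$ as $\gamma'\to0$, and the limit follows. ∎

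### C.3 Preliminaries and proof of Lemma 5

We use two standard facts. They follow by integrating the tail bounds in the proof of [15, Theorem 4.4.5] and in [15, Theorem 4.6.1].

**(F1)** Let $Z$ be a random $p_1\times p_2$ matrix. If $u^\top Zv$ is centered and sub-Gaussian with variance proxy $\rho^2$ for all unit $u,v$, then $\mathbb E\|Z\|^2\lesssim\rho^2(p_1+p_2)$.

**(F2)** Consider $n$ independent copies of a vector in $\mathbb R^p$ that satisfies the conditions in Assumption 1(2). Their second-moment matrix has mean squared operator-norm error $O(p/n+p^2/n^2)$.

Normalize the shifts by setting
$$
V=(UU^\top)^{-1/2}U,\qquad V+E=(UU^\top)^{-1/2}\hat U,\qquad Vs+\zeta=(UU^\top)^{-1/2}\hat y .
$$
Then $VV^\top=I$, $VN=0$ and $V^\top V+NN^\top=I$. The environments are independent, so the matrix $[E,\zeta]$ satisfies the hypothesis of (F1) with $\rho^2=\kappa\varepsilon^2$. Define $E_1,E_2$ from $\hat U_1,\hat U_2$ in the same way. They are independent and satisfy it with $\rho\lesssim\varepsilon$.

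We now prove Lemma 5. Put $t_0=(kd)^{1/4}\varepsilon$.

**Noise in one test.** Fix $|\ell|\le2\kappa$ and $0<t\le\kappa$. Then
$$
\|D-(\ell I-M)\|\le t,\qquad\|D^{-1}\|\le1/t,\qquad\|D\|\le3\kappa .
$$
By Sylvester's law of inertia, the test compares $n_-(D)$ with $n_-(G)$, where $G$ is the symmetric part of $(V+E_1)D^{-1}(V+E_2)^\top$.

Let $T=D^{-1}V^\top$, and let $\Pi$ be the projection on its $k$-dimensional range. Since $\|x\|\le3\kappa\|Tx\|$, every $x\in\mathbb R^k$ satisfies
$$
\big|x^\top(G-VD^{-1}V^\top)x\big|\le\omega\,\|Tx\|^2=\omega\,x^\top VD^{-2}V^\top x, \tag{9}
$$
where
$$
\omega=3\kappa(\|E_1\Pi\|+\|E_2\Pi\|)+9\kappa^2\|E_1D^{-1}E_2^\top\| .
$$
Apply (F1) to each term, conditioning on $E_2$ in the last one. This gives
$$
\mathbb E\omega^2\lesssim k\varepsilon^2+kd\varepsilon^4/t^2\le t_0^2+t_0^4/t^2 .
$$
By Markov's inequality,
$$
\mathbb P(\omega>t/3)\lesssim\min\{1,t_0^2/t^2\}. \tag{10}
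$$

**Correctness of one test.** Suppose $\omega\le t/3$. The matrices $D_\pm=D\pm(t/2)I$ are invertible and have the same inertia as $D$. Comparing eigenvalues gives
$$
D^{-1}-D_+^{-1}\succeq\tfrac t3D^{-2},\qquad D_-^{-1}-D^{-1}\succeq\tfrac t3D^{-2}.
$$
With (9), this implies
$$
VD_+^{-1}V^\top\preceq G\preceq VD_-^{-1}V^\top .
$$

If $\lambda_\star\le\ell-2t$, then $N^\top D_-N\succ0$. The square matrix $[N,\,D_-^{-1}V^\top]$ is invertible: multiplying $Nz+D_-^{-1}V^\top x=0$ by $N^\top D_-$ gives $z=0$, and then $x=0$. Congruence by this matrix turns $D_-$ into $\operatorname{diag}(N^\top D_-N,\ VD_-^{-1}V^\top)$. Hence
$$
n_-(G)\ge n_-(VD_-^{-1}V^\top)=n_-(D),
$$
and the answer is "below".

If $\lambda_\star\ge\ell+2t$, some $v\in\mathcal S^\perp$ has $v^\top D_+v<0$. Let $\mathcal X$ be a subspace on which $VD_+^{-1}V^\top$ is negative definite. Then $D_+$ is negative definite on $D_+^{-1}V^\top\mathcal X$, and this space is $D_+$-orthogonal to $v$. Hence $\dim\mathcal X+1\le n_-(D)$. It follows that $n_-(G)<n_-(D)$, and the answer is "above".

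Say that the test *errs* if it gives the opposite answer in one of these two cases. Its error probability is bounded by (10).

**The search.** The invariant $|\ell_j-\lambda_\star|\le h_j$ holds at $j=0$. Suppose it holds at $j$ and neither test errs. In the three branches of Algorithm 2, $\lambda_\star-\ell_j$ then lies in $(0,h_j]$, $[-h_j,0)$ and $(-h_j/2,h_j/2)$, respectively. So the invariant holds at $j+1$.

Since $\ell_j\in h_j\mathbb Z$, the invariant leaves at most three possible values of $\ell_j$. A first failure at step $j+1$ thus requires one of at most six fixed tests to err. In that event the final error is at most $2h_j$, because all moves from step $j$ onward total at most $h_j$. Therefore
$$
\mathbb E|\hat\lambda-\lambda_\star|\lesssim\frac1n+\sum_{j\ge0}h_j\min\{1,t_0^2/h_j^2\}\lesssim t_0 .\qquad∎
$$

### C.4 Proof of the upper bounds in Theorem 3

We always have $\mathfrak R(\hat b)\lesssim1$. So assume $d\varepsilon^2\le1/2$, which implies $n\ge2d$. Put
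$$
\delta=\|E\|+\|\zeta\|+\|\hat\Omega-\Omega\|,\qquad\mathcal G=\{\delta\le c_0\},
$$
for a small constant $c_0=c_0(\kappa)$. By (F1) and (F2), $\mathbb E\delta^2\lesssim d\varepsilon^2$. Thus $\mathcal G^c$ contributes $O(d\varepsilon^2)$ to either risk. All pointwise statements below are on $\mathcal G$.

**Step 1: nuisance estimates.** Let $T$ be a deterministic matrix with $\|T\|\lesssim1$. Say that $\hat T$ *tracks* $T$ if $\|\hat T-T\|\lesssim\delta$ and
$$
\mathbb E\big[\|L_1(\hat T-T)L_2\|\,\mathbf 1_{\mathcal G}\big]\lesssim\sqrt p\,\varepsilon+d\varepsilon^2 \tag{11}
$$
for all $p\ge1$ and all deterministic $L_1,L_2$ of norm at most one and rank at most $p$.

Tracking is preserved by sums and transposes. It is also preserved by products, and by inverses when $\|T^{-1}\|\lesssim1$ and $c_0$ is small enough, because
$$
\begin{aligned}
\hat T_1\hat T_2-T_1T_2&=(\hat T_1-T_1)T_2+T_1(\hat T_2-T_2)+O(\delta^2),\\
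\hat T^{-1}-T^{-1}&=-T^{-1}(\hat T-T)T^{-1}+O(\delta^2).
\end{aligned}
$$

By (F1), $\hat V=V+E$ tracks $V$, and $Vs+\zeta$ tracks $Vs$. By (F2), applied on a subspace of dimension at most $\min\{2p,d+1\}$, $\hat\Omega$ tracks $\Omega$. Hence $\hat V^+=\hat V^\top(\hat V\hat V^\top)^{-1}$ tracks $V^\top$, and $\hat s=\hat V^+(Vs+\zeta)$ tracks $s$.

The projection of $N$ on $\ker\hat U$ is $\tilde N=N-\hat V^+EN$. By Pythagoras, $\tilde N^\top\tilde N=I+O(\delta^2)$. For the analysis, choose the basis $\hat N=\tilde N(\tilde N^\top\tilde N)^{-1/2}$. Then
$$
\hat N=N-V^\top EN+O(\delta^2), \tag{12}
$$
so $\hat N$ tracks $N$. It follows that $\hat b_0$, $\hat H$, $\hat g$, $\|\hat s\|^2$, $\hat N^\top M\hat N$ and the coefficients of the affine map $\hat B$ all track their population values.

Also, $\|\hat s+\hat r\hat N\hat u\|\le1+O(\delta)$, so the candidate output has norm at most $2\kappa^2+O(\delta)$. The default output is therefore not used on $\mathcal G$.

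If $q=0$, (4) shows that both excess risks equal $\|\hat b-B(s)\|_{\Sigma+M}^2\lesssim\delta^2$, and we are done. Let $q\ge1$, and put
$$
w=|\hat r^2-r^2|+|\hat\lambda-\lambda_\star| .
$$
The first term is at most $|\|\hat s\|^2-\|s\|^2|$, which we bound by (11) with $p=1$. For the second term, use (11) with $p=q$ if $k\ge q$, and Lemma 5 with $d\le2q$ if $k<q$. This gives
$$
\mathbb E[w\mathbf 1_{\mathcal G}]\lesssim\min\{\sqrt q,(kq)^{1/4}\}\,\varepsilon+d\varepsilon^2. \tag{13}
$$
The inequalities
$$
r|\hat r-r|\le w,\qquad(\hat r-r)^2\le w \tag{14}
$$
will make the argument uniform as $r\to0$.

**Step 2: a basic inequality.** Define affine maps on $\mathbb R^q$ by
$$
\begin{aligned}
\Psi_1(x)&=g-\hat g+(H_\perp-\hat N^\top\hat H\hat N)x,\\
\Psi_2(x)&=\hat B(\hat s+\hat Nx)-B(s+Nx),\\
\Psi(x)&=\Psi_1(x)-N^\top M\Psi_2(x).
\end{aligned}
$$
Their coefficients track zero.

Put $\alpha'=r\hat u$, which lies in the true ball of radius $r$. The first-order condition for $\hat u$ is
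$$
(\hat g-\hat r\hat\Gamma\hat u)^\top(u-\hat u)\le0\quad\text{for }\|u\|\le1 .
$$
This holds whether or not $\hat\Gamma$ is positive semidefinite. Multiply it by $r$ and put $\alpha=ru$. Since $\|\hat\Gamma\|\lesssim1$ and $\|\alpha-\alpha'\|\le2r$, (14) gives $(\hat g-\hat\Gamma\alpha')^\top(\alpha-\alpha')\le O(w)$. Moreover,
$$
g-\Gamma\alpha'=\hat g-\hat\Gamma\alpha'+\Psi_1(\alpha')+(\hat\lambda-\lambda_\star)\alpha' .
$$
Thus, for all $\|\alpha\|\le r$,
$$
(g-\Gamma\alpha')^\top(\alpha-\alpha')\le\Psi_1(\alpha')^\top(\alpha-\alpha')+O(w). \tag{15}
$$

Let $b'=B(s+N\alpha')$. Then $\hat b-b'=\Psi_2(\alpha')+O(|\hat r-r|)$, and (4) gives
$$
\Phi(\hat b,\alpha)-\Phi(b',\alpha)=-2(\alpha-\alpha')^\top N^\top M(\hat b-b')+\|\hat b-b'\|_{\Sigma+M}^2 .
$$
Bound $\Phi(b',\alpha)$ using (6), (15) and $\phi(\alpha')\le\mathfrak M$. With (14) and $\mathcal R\le\Phi$, we obtain, simultaneously for all $\|\alpha\|\le r$,
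$$
\mathcal R(\hat b;s+N\alpha)-\mathfrak M\le2(\alpha-\alpha')^\top\Psi(\alpha')+O(w+\delta^2). \tag{16}
$$

**Step 3: the worst-case robust risk.** The coefficients of $\Psi$ have sizes $q\times1$ and $q\times q$. By (11) with $p=q$,
$$
\mathbb E\Big[\sup_{\|x\|\le1}\|\Psi(x)\|\,\mathbf 1_{\mathcal G}\Big]\lesssim\sqrt q\,\varepsilon+d\varepsilon^2 .
$$
Take the supremum over $\alpha$ in (16) and use (13). This proves the bound $\sqrt q\,\varepsilon+d\varepsilon^2$ for both criteria.

**Step 4: the true robust risk.** Let $\nu>0$. By (5), $\Gamma\succeq\nu^2I/(2\kappa)$. Add (15) at $\alpha=\bar\alpha$ to (7) at $\alpha=\alpha'$. This gives
$$
\nu^2\|\alpha'-\bar\alpha\|^2\lesssim\|\alpha'-\bar\alpha\|_\Gamma^2\lesssim\delta\|\alpha'-\bar\alpha\|+w .
$$
By Young's inequality, first $\nu^2\|\alpha'-\bar\alpha\|^2\lesssim\delta^2/\nu^2+w$, and then $\delta\|\alpha'-\bar\alpha\|\lesssim\delta^2/\nu^2+w$.

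Write $\beta^\star=s+N\alpha^\star$. Replacing $\alpha'$ by $\bar\alpha$ on the right of (16) costs $O(\delta\|\alpha'-\bar\alpha\|)$. Hence
$$
\big[\mathcal R(\hat b;\beta^\star)-\mathfrak M\big]_+\lesssim\big|(\alpha^\star-\bar\alpha)^\top\Psi(\bar\alpha)\big|+w+\delta^2/\nu^2 .
$$
Both $\alpha^\star$ and $\bar\alpha$ are deterministic. By (11) with $p=1$, the first term has expectation $O(\varepsilon+d\varepsilon^2)$ on $\mathcal G$. Together with (13), this proves the bound $(kq)^{1/4}\varepsilon+d\varepsilon^2/\nu^2$. ∎

### C.5 Proof of the lower bounds in Theorem 3

**Common reductions.** Each construction fixes $M$ and a vector $b_0$ with $\|b_0\|\le1$. Let $X_0\sim\mathcal N(0,I)$, and let $Y_0-b_0^\top X_0$ be an independent standard normal variable. The spectrum of $\Omega$ then lies in $[1/3,3]$. Every $\beta^\star$ is compatible with this reference law, through $\eta=X_0$ and $\xi=Y_0-\beta^{\star\top}X_0$.

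Write $U=\tau\tilde U$. A sufficient statistic is
$$
\tilde U+\varepsilon Z,\qquad\tilde U(\beta^\star-b_0)+\varepsilon z, \tag{17}
$$
where $Z$ and $z$ have independent standard normal entries.

It suffices to consider linear predictors. Under the admissible shift $A\sim\mathcal N(0,M)$, we have $X\sim\mathcal N(0,I+M)$, and $\mathbb E[Y\mid X]$ is linear for every $\beta$. A predictor $f$ that is not square integrable has infinite risk. Otherwise, let $b_f^\top X$ be the $L^2$ projection of $f(X)$ on linear functions. Then $b_f$ depends only on $f$ and $M$, and Pythagoras gives $\mathcal R(f;\beta)\ge\mathcal R(b_f;\beta)$ for every $\beta$.

Let $\mathcal H_p=\{\pm p^{-1/2}\}^p$. Suppose $v$ is uniform on $\mathcal H_p$ and we observe $x=tv+\varepsilon z'$, where $z'\sim\mathcal N(0,I_p)$ and $t^2\le p\varepsilon^2$. The posterior mean $\bar v$ has coordinates $p^{-1/2}\tanh(tx_i/(\sqrt p\,\varepsilon^2))$. Since $|\tanh y|\le|y|$,
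$$
\mathbb E\|\bar v\|^2\le\frac{2t^2}{p\varepsilon^2}. \tag{18}
$$

Below, $c=\sqrt{1-t^2}$ and $\mathbf n_j=\mathbf e_{k+j}$. Row $i$ of $\tilde U$ is $\mathbf e_i^\top$ unless stated otherwise. In constructions (i)–(iii), the only part of (17) that depends on $v$ is, up to sign, $tv+\varepsilon z'$.

**(i) Both quantities are $\gtrsim\min\{1,d\varepsilon^2\}$.** Take $M=I$ and $b_0=0$. For $d\ge2$, let
$$
p=\max\{k-1,q\}\ge d/4,\qquad t=\tfrac12\min\{1,\sqrt p\,\varepsilon\},\qquad\beta^\star=c\,\mathbf e_1+tv,
$$
with $v$ uniform on $\mathcal H_p$. If $p=k-1$, place $v$ in coordinates $2,\dots,k$. Otherwise place it in the last $q$ coordinates, and let the first row of $\tilde U$ be $\beta^{\star\top}$. For $d=1$, take $p=1$ and $\beta^\star=tv$.

In each case $K=\{\beta^\star\}$. By (4), both excess risks equal $2\|b-\beta^\star/2\|^2$. By (18), the Bayes risk is at least $\frac12t^2(1-\mathbb E\|\bar v\|^2)\ge t^2/4$.

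This settles $q=0$. From now on, $q\ge1$.

**(ii) $\mathcal E_{\rm wc}\gtrsim\min\{1,\sqrt q\,\varepsilon\}$.** Take $M=I$, $b_0=0$ and $t=\frac1{10}\min\{1,\sqrt q\,\varepsilon\}$. Place a uniform $v\in\mathcal H_q$ in the last $q$ coordinates. Let the first row of $\tilde U$ be $u^\top$, where $u=c\,\mathbf e_1+tv$, and let $\beta^\star=u/2$. Then $r=\sqrt3/2$, and maximizing (2) over $K$ gives
$$
\mathfrak R(b)-\mathfrak M=2\|b-u/4\|^2+\sqrt3\,\|N^\top b\| .
$$
Let $b_\perp$ denote the last $q$ coordinates of $b$. The projection of $b$ on $\mathcal S$ has $(u^\top b)\,tv$ in these coordinates. Hence
$$
\|b_\perp-tv/4\|\le t\|b-u/4\|+\|N^\top b\|\le t^2/4+\mathfrak R(b)-\mathfrak M .
$$
Any estimator $\hat v$ can be projected on the unit ball without increasing its error. Using $\|\hat v-v\|\ge1-\hat v^\top v$ and (18), we get $\mathbb E\|\hat v-v\|\ge1-\mathbb E\|\bar v\|\ge1/2$. Apply this to $\hat v=4b_\perp/t$. The Bayes excess risk is at least $t/8-t^2/4\ge t/10$.

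**(iii) $\mathcal E_{\rm true}\gtrsim\min\{1,\sqrt q\,\varepsilon,\ q\varepsilon^2/\nu^2\}$.** Put
$$
\rho=\min\{1,\sqrt q\,\varepsilon\},\qquad m=\max\{\nu,\sqrt\rho\},\qquad t=\frac{\rho^2}{10m^2}.
$$
Then $t\le\rho/10\le m^2/10\le1/10$, and $10t$ is at least the claimed rate.

Take $M=\operatorname{diag}(1,m,\dots,m)$ and $b_0=-\mathbf e_1$. With $v$ as in (ii), let the first row of $\tilde U$ be $(c\,\mathbf e_1-tv)^\top$, and let $\beta^\star=t\mathbf e_1+cv$. Now $K$ is the unit ball of $\mathcal S^\perp$. Every $\beta\in K$ satisfies $c\beta_1=t\,v^\top\beta$ and $|\beta_1|\le t$.

To bound $\mathfrak M$ from above, evaluate (2) at $b=-\mathbf e_1/2+tv/(2mc)$. The terms linear in $\beta$ cancel, which gives
$$
\mathfrak M\le\frac32+m+(1-m)t^2+\frac{t^2}{2m^2c^2}.
$$
For any estimator $\hat b$, minimize the posterior expectation of (2) separately in the first coordinate and in the others. This gives
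$$
\mathbb E\,\mathcal R(\hat b;\beta^\star)\ge1+\frac{(1+t)^2}2+mc^2-m^2\,\mathbb E\|\bar v\|^2 .
$$
Subtracting and using (18),
$$
\mathbb E\big[\mathcal R(\hat b;\beta^\star)-\mathfrak M\big]\ge t-\frac{t^2}2-\frac{t^2}{2m^2c^2}-\frac{2m^2t^2}{\rho^2}\ge t\Big(1-\frac1{20}-\frac1{10}-\frac15\Big)\ge\frac t2 .
$$

**(iv) $\mathcal E_{\rm true}\gtrsim\min\{1,(q\min\{k,q\})^{1/4}\varepsilon\}$.** If $q=1$, use construction (ii). There $K$ is a segment whose endpoints $\beta_\pm$ generate the same data. By convexity,
$$
\mathfrak R(b)-\mathfrak M\le\sum_\pm[\mathcal R(b;\beta_\pm)-\mathfrak M]_+ .
$$
Choosing $\beta^\star$ as a random endpoint proves the claim.

For $q\ge2$, put $p=\min\{k,q-1\}$ and $t=\frac12\min\{1,(p(q-1))^{1/4}\varepsilon\}$. Take
$$
M=I+\frac12\sum_{i\le p}(\mathbf e_i\mathbf n_i^\top+\mathbf n_i\mathbf e_i^\top),\qquad b_0=\frac12\mathbf n_q .
$$
The spectrum of $M$ lies in $[1/2,3/2]$. All instances below have $s=0$, $r=1$, $\mathbf n_q\in\mathcal S^\perp$, and $\lambda_\star=1+\Delta$ with $\Delta\in[0,1/2]$.

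Since $H\mathbf n_q=\mathbf n_q/2$, we have $g=-N^\top\mathbf n_q/4$ and $\|\Gamma^{-1}g\|\le1/2$. Thus (3) applies with $\lambda=\lambda_\star$ and gives
$$
\mathfrak M=\frac54+\lambda_\star-\frac{\Delta}{4(1+2\Delta)}. \tag{19}
$$
For a predictor $b$, write $x=\mathbf n_q^\top b$.

*Null instance.* Let $\tilde U=[I_k,0]$ and $\beta^\star=-\mathbf n_q$. Then $\Delta=0$, and
$$
\mathcal R(b;\beta^\star)-\mathfrak M\ge1+(x-\tfrac12)^2+(x+1)^2-\tfrac94=x+2x^2. \tag{20}
$$

*Alternatives.* Draw $a\in\mathcal H_p$ and $v\in\mathcal H_{q-1}$ independently and uniformly, padding them with zeros as needed. Condition on $a^\top v\ge0$, an event of probability at least $1/2$. Let $\tilde U=[I_k,\,-t\,av^\top]$, so that $\tilde U\tilde U^\top\succeq I$.

For $\alpha=(a+v)/\|a+v\|\in\mathbb R^q$, the vector $y=(t(v^\top\alpha)a,\ \alpha)$ lies in $\mathcal S^\perp$. It satisfies
$$
\|y\|^2\le\tfrac54,\qquad y^\top(M-I)y=t(v^\top\alpha)(a^\top\alpha)=\tfrac t2(1+a^\top v)\ge\tfrac t2 .
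$$
Hence $\Delta\ge2t/5$.

Let $\beta^\star$ be a unit vector in $\mathcal S^\perp$ with $\|\beta^\star\|_M^2=\lambda_\star$, multiplied by a random sign. The sign does not affect the data. Averaged over the sign, the risk (2) is at least $5/4+\lambda_\star-x$. By (19), the averaged overshoot is therefore at least $[\Delta/8-x]_+\ge[t/20-x]_+$.

*Testing bound.* The second component of (17) has mean zero in all these instances. Let $\Lambda$ be the likelihood ratio of the mixture over unconditioned $(a,v)$ against the null. With an independent copy $(a',v')$,
$$
\mathbb E_0\Lambda^2=\mathbb E\exp\frac{t^2(a^\top a')(v^\top v')}{\varepsilon^2}\le\mathbb E\exp\frac{t^4(a^\top a')^2}{2(q-1)\varepsilon^4}\le\Big(1-\frac{t^4}{p(q-1)\varepsilon^4}\Big)^{-1/2}\le2 .
$$
Here we used that $v^\top v'$ and $a^\top a'$ are sub-Gaussian with variance proxies $1/(q-1)$ and $1/p$.

The likelihood ratio $\Lambda'$ of the conditioned mixture is at most $2\Lambda$, so $\mathbb E_0\Lambda'^2\le8$. Cauchy–Schwarz gives
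$$
1=(\mathbb E_0\Lambda')^2\le\mathbb E_0[\min\{1,\Lambda'\}]\;\mathbb E_0[\Lambda'\max\{1,\Lambda'\}]\le9\,\mathbb E_0\min\{1,\Lambda'\}.
$$
Since $[x]_++[t/20-x]_+\ge t/20$, the expected overshoots under the null and under the mixture sum to at least $t/180$. This proves (iv), because $p(q-1)\ge q\min\{k,q\}/4$.

**Combining the bounds.** Constructions (i) and (ii) give the rate of $\mathcal E_{\rm wc}$. If $k\ge q$, (i) and (iv) give the rate of $\mathcal E_{\rm true}$. If $k<q$, then $d\le2q$, and the claimed rate is at most a constant times
$$
\min\{1,\sqrt q\,\varepsilon,q\varepsilon^2/\nu^2\}+\min\{1,(kq)^{1/4}\varepsilon\}.
$$
This is covered by (iii) and (iv). For $\nu=0$, (i) and (iii) alone suffice, and neither uses the positive part. ∎

### C.6 Proof of Corollary 4

For the plug-in choice of $\hat\lambda$, (11) gives $\mathbb E[w\mathbf 1_{\mathcal G}]\lesssim\sqrt q\,\varepsilon+d\varepsilon^2$. Steps 1–3 of Appendix C.4 then prove the first claim.

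For the second claim, take the null instance of construction (iv), with $N=[\mathbf n_1,\dots,\mathbf n_q]$. There $r=\lambda_\star=1$ and $\|\Gamma^{-1}\|\lesssim1$. Moreover,
$$
\Gamma^{-1}g=-\tfrac12N^\top\mathbf n_q,\qquad\Gamma^{-2}g=-N^\top\mathbf n_q,\qquad b^\star=0 .
$$
On $\mathcal G$, both $\hat r$ and $\hat\lambda$ equal $1+O(\delta)$. For small $c_0$, the problem in step 3 of Algorithm 1 is therefore strictly concave with an interior solution, and $\hat r\hat u=\hat\Gamma^{-1}\hat g$.

Let $\tilde b$ be given by the resulting formula for $\hat b_{\rm plug}$, with $\hat\lambda$ replaced by $1$. It tracks $b^\star=0$. Expanding $\hat\Gamma^{-1}$ in $\hat\lambda$ gives
$$
\mathbf n_q^\top\hat b_{\rm plug}=\mathbf n_q^\top\tilde b+\tfrac12(\hat\lambda-1)+O(\delta^2). \tag{21}
$$

By (12) and $N^\top(M-I)N=0$, we have $\hat\lambda-1=\lambda_{\max}(\Xi)+O(\delta^2)$, where
$$
\Xi=-N^\top(M-I)V^\top EN-N^\top E^\top V(M-I)N .
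$$
The matrix $\Xi$ is centered Gaussian, and each entry $\Xi_{1j}$ with $j\ge2$ has variance at least $\varepsilon^2/4$. For orthonormal $u,u'$, we have $u^\top\Xi u'\le\frac12(\lambda_{\max}(\Xi)-\lambda_{\min}(\Xi))$. Since $\Xi$ and $-\Xi$ have the same law,
$$
\mathbb E\lambda_{\max}(\Xi)=\tfrac12\mathbb E\big[\lambda_{\max}(\Xi)-\lambda_{\min}(\Xi)\big]\ge\mathbb E\Big(\sum_{j\ge2}\Xi_{1j}^2\Big)^{1/2}\gtrsim\sqrt q\,\varepsilon .
$$
Restricting this expectation to $\mathcal G$ changes it by $O(\mathbb E[\delta\mathbf 1_{\mathcal G^c}])=O(d\varepsilon^2)$.

Now take expectations in (21) on $\mathcal G$, and apply (11) with $p=1$ to $\tilde b$. By (20), the excess true robust risk is at least $\mathbf n_q^\top\hat b_{\rm plug}$ on $\mathcal G$ and at least $-1/8$ on $\mathcal G^c$. Since $\mathbb P(\mathcal G^c)\lesssim d\varepsilon^2$, the claim follows. ∎
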